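\documentclass[11pt]{article}
\usepackage{fullpage,natbib}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
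\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\tbg}{\widetilde{\mathbf{g}}}
\newcommand{\tby}{\widetilde{\mathbf{y}}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{\textbf{A Short Proof for Differentially Private Bilevel Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Kornowski's theorem that a gradient-based $(\epsilon,\delta)$-differentially private algorithm reaches hypergradient norm $\tO\big((\sqrt{d_x}/\epsilon n)^{1/2}+(\sqrt{d_y}/\epsilon n)^{1/3}\big)$ on bilevel problems with a strongly convex lower level. Here $n$ is the number of samples and $d_x,d_y$ are the dimensions of the two levels. The proof treats the original algorithm under the original assumptions. It keeps the constraints, the high probability guarantee and the dependence on the condition number. It uses no regularity theory for the penalized value function, no localization and no composition theorem. In their place are a Lagrangian with a frozen multiplier and one Gaussian martingale inequality. The same tools show that a gradient-based method can drop the $d_y$ term, at the cost of one factor of the condition number.
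\end{abstract}

\section{Introduction}

In bilevel optimization (BO), the objective is evaluated at the solution of a second optimization problem:
\begin{equation}\label{eq:BO}\tag{BO}
\min_{\bx\in\Xcal}~F(\bx):=f(\bx,\by^*(\bx))~,\qquad
\by^*(\bx):=\arg\min_{\by\in\reals^{d_y}}g(\bx,\by)~,
\end{equation}
where $\Xcal\subseteq\reals^{d_x}$. In learning tasks such as hyperparameter tuning, the two objectives are averages over a dataset $S=(\xi_1,\dots,\xi_n)\in\Xi^n$:
\begin{equation}\label{eq:ERM}\tag{ERM}
f(\bx,\by)=\frac1n\sum_{i=1}^n f(\bx,\by;\xi_i)~,\qquad
g(\bx,\by)=\frac1n\sum_{i=1}^n g(\bx,\by;\xi_i)~.
\end{equation}

\citet[Theorem 4.1]{K} proved that an approximately stationary point of $F$ can be found under differential privacy (DP) from gradients of $f$ and $g$ alone. That proof has three substantial parts. It replaces $F$ by a penalized value function, whose approximation and smoothness properties are imported from earlier papers. It solves the inner problems by localization, with two inductions over a sequence of shrinking balls. Finally, it bounds the Lipschitz constants of the components of the penalized function and composes privacy guarantees across the nested loops. We show that all three parts can be replaced by short direct arguments.

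\subsection{Our contributions}

\begin{itemize}[leftmargin=*]
\item \textbf{A simpler proof for DP bilevel ERM (Theorem~\ref{thm:main}):} We reprove the theorem using three observations.
\begin{enumerate}[label=(\alph*)]
\item For every fixed $\bu$, the smooth function $f+\inner{\bu,\nabla_y g}$ agrees with $F$ on the graph of $\by^*$. This gives a descent inequality for $F$ itself and bounds the bias of the gradient estimator. No solution map is ever differentiated.
\item The noise term of the inner solver is absorbed by strong convexity. Hence a single round of noisy gradient descent is accurate with high probability.
\item The event on which the inner solvers are accurate also bounds the total squared sensitivity of the run. Privacy then follows from one likelihood ratio, by the same inequality as in (b).
\end{enumerate}

\item \textbf{Removing the lower-level dimension (Theorem~\ref{thm:free}):} As a by-product, we obtain the rate $\tO((\sqrt{d_x}/\epsilon n)^{1/2})$ from gradient queries alone. \citet[Section 9]{K} asked whether the first-order rate can be improved. This result is not used in the main proof.
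\end{itemize}

\subsection{Related work}

The algorithm, its output rule and Theorem~\ref{thm:main} are due to \citet{K}, whose inner solver builds on the localization of \citet{FKT}. We know of no other proof of this theorem. The closest later work is by \citet{LL}, who remove the dependence on $d_y$ by solving the lower level without noise and bounding the sensitivity of the hypergradient. Their method uses Hessians, and their $d_x$ term is larger by a factor of the condition number, so their result does not imply Theorem~\ref{thm:main}. Theorem~\ref{thm:free} carries their strategy over to first-order methods.

On the optimization side, the smoothness of $F$ is due to \citet{GW}. The penalty estimator and its bias bound are due to \citet{Kwon}, and the smoothness of the penalized function is due to \citet{CMZ}. We rederive what we need of the first two results and do not use the third. Our bias bound is the Taylor expansion of \citet{Kwon}, carried out for both blocks of variables at once. The Lagrangian in (a) is the one from the classical adjoint method. It was recently used for non-private first-order BO by \citet{GWY}, whose Theorem~2 is a close relative of our inequality \eqref{eq:key}.

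Private noisy gradient descent was analyzed by \citet{BST}. The argument in (b) combines the telescoping sum of \citet{HAK} with a self-bounding martingale, an idea found in \citet{KT}, \citet{RSS} and \citet{HLR}. Accounting for privacy along the realized run, as in (c), is the idea behind privacy filters \citep{RRUV,FZ,ST,WRRW}. The outer descent argument follows \citet{GLZ} and \citet[Proposition 4.7]{K}. We prove each of these ingredients in the form in which we use it.

\section{Preliminaries}

\paragraph{Notation.}
Norms are Euclidean for vectors and spectral for matrices. We write $\Proj_C$ for the projection onto a closed convex set $C$, and $\mathbb B(\by,R)$ for a closed ball. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $\Ocal,\lesssim,\asymp$ suppress absolute constants, and $\tO$ suppresses logarithmic factors as well.

\paragraph{Differential privacy.}
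Datasets $S,S'\in\Xi^n$ are neighbors if they agree in all but one entry. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors and all events $E$ \citep{DMNS}. Throughout, $\delta,\gamma\in(0,1)$ and $0<\epsilon\le\log(12/\delta)$.\footnote{\citet{K} leaves the range of $\epsilon$ implicit. The advanced composition step used there contributes a term $\epsilon^2$, and so presumes $\epsilon=\Ocal(1)$.}

\paragraph{Gradient mapping.}
Stationarity is measured by
\[
\Gcal_{F,\eta}(\bx):=\tfrac1\eta\big(\bx-\Proj_\Xcal(\bx-\eta\nabla F(\bx))\big)~,
\]
which equals $\nabla F(\bx)$ when $\Xcal=\reals^{d_x}$.

\paragraph{Gaussian bounds.}
For $s\ge1$, a standard Gaussian vector $\bzeta\in\reals^d$ satisfies $\norm{\bzeta}\le\sqrt d+\sqrt{2s}\le3\sqrt{ds}$ with probability at least $1-e^{-s}$. Next, let $\bzeta_1,\dots,\bzeta_m$ be independent standard Gaussian vectors, and let $\bu_j$ be a function of $\bzeta_1,\dots,\bzeta_{j-1}$. For any fixed $\theta,s>0$, with probability at least $1-e^{-s}$,
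\begin{equation}\label{eq:mart}
\sum_j\inner{\bu_j,\bzeta_j}\le\frac\theta2\sum_j\norm{\bu_j}^2+\frac s\theta~.
\end{equation}
Indeed, integrating out $\bzeta_m,\dots,\bzeta_1$ in turn shows that $\exp\big(\sum_j(\theta\inner{\bu_j,\bzeta_j}-\frac{\theta^2}2\norm{\bu_j}^2)\big)$ has mean one, and \eqref{eq:mart} is Markov's inequality.

\subsection{Setting}

We work under Assumptions 2.1 and 2.2 of \citet{K}, with every Lipschitz and smoothness constant replaced by their maximum $\ell$.

\begin{assumption}\label{ass}
There are constants $\ell,\mu,\Delta_F>0$, a set $\Ycal\subset\reals^{d_y}$ and a point $(\bx_0,\by_0)\in\Xcal\times\Ycal$ such that for every dataset and every $\xi\in\Xi$:
\begin{enumerate}[label=\roman*.,itemsep=0pt]
\item $\Xcal$ is closed and convex, and $F(\bx_0)-\inf_\Xcal F\le\Delta_F$.
\item $f$ is twice differentiable and $\ell$-smooth, and $\norm{\nabla f(\cdot,\cdot\,;\xi)}\le\ell$.
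\item $\nabla^2g$ is $\ell$-Lipschitz, $g(\bx,\cdot)$ is $\mu$-strongly convex for $\bx\in\Xcal$, and $g(\cdot,\cdot\,;\xi)$ is $\ell$-smooth.
\item $\by^*(\bx)\in\Ycal$ for $\bx\in\Xcal$, and $\norm{\nabla_yg(\cdot,\cdot\,;\xi)}\le\ell$ on $\Xcal\times\Ycal$.
\end{enumerate}
\end{assumption}

Let $\kappa:=\ell/\mu\ge1$. For $\bx\in\Xcal$ and a penalty $\lambda\ge2\kappa$, the two \emph{inner objectives} are
\[
g(\bx,\cdot)\qquad\text{and}\qquad g(\bx,\cdot)+\tfrac1\lambda f(\bx,\cdot)~.
\]
Both are $\frac\mu2$-strongly convex and $2\ell$-smooth. The first is minimized at $\by^*(\bx)$, and we denote the minimizer of the second by $\by^\lambda(\bx)$. Strong convexity gives
\begin{equation}\label{eq:sc}
\norm{\by-\by^*(\bx)}\le\norm{\nabla_yg(\bx,\by)}/\mu\qquad\text{for all }\by~.
\end{equation}
For $\bx'\in\Xcal$, at the points $\by_0$, $\by^*(\bx')$ and $\by^\lambda(\bx)$ this gradient has norm at most $\ell$, $\ell\norm{\bx'-\bx}$ and $\ell/\lambda$, respectively. Therefore
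\begin{equation}\label{eq:dist}
\norm{\by_0-\by^*(\bx)}\le\kappa~,\qquad
\norm{\by^*(\bx')-\by^*(\bx)}\le\kappa\norm{\bx'-\bx}~,\qquad
\norm{\by^\lambda(\bx)-\by^*(\bx)}\le\kappa/\lambda~.
\end{equation}

\section{Warm up: Freezing the multiplier}\label{sec:warm}

Here we derive everything that we need to know about $F$. For $\bu\in\reals^{d_y}$, define the following function of $(\bx,\by)$:
\[
\Phi_\bu:=f+\inner{\bu,\nabla_yg}~,\qquad\text{so that}\qquad
\nabla\Phi_\bu=\nabla f+\nabla^2g\cdot(\bzero,\bu)~.
\]
For every $\bu$ and every $\bx'\in\Xcal$ we have $\Phi_\bu(\bx',\by^*(\bx'))=F(\bx')$. If $\norm\bu\le\kappa$, then $\Phi_\bu$ is $2\ell\kappa$-smooth and $\norm{\nabla\Phi_\bu}\le2\ell\kappa$.

Fix $\bx\in\Xcal$, and put $\bz:=(\bx,\by^*(\bx))$ and $\bv:=-[\nabla^2_{yy}g(\bz)]^{-1}\nabla_yf(\bz)$. Then $\norm\bv\le\kappa$ and
\[
\nabla\Phi_\bv(\bz)=(\bp,\bzero)~,\qquad\text{where }\bp:=\nabla_xf(\bz)+\nabla^2_{xy}g(\bz)\bv~.
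\]
Keep $\bv$ fixed and expand $\Phi_\bv$ from $\bz$ to $\bz':=(\bx',\by^*(\bx'))$. By \eqref{eq:dist},
\begin{equation}\label{eq:descent}
|F(\bx')-F(\bx)-\inner{\bp,\bx'-\bx}|\le\ell\kappa\norm{\bz'-\bz}^2\le2\ell\kappa^3\norm{\bx'-\bx}^2~.
\end{equation}
Thus $\bp=\nabla F(\bx)$, which is the usual hypergradient formula. In particular $\norm{\nabla F(\bx)}\le2\ell\kappa$, and \eqref{eq:descent} is a descent inequality for $F$.

The same function tells us when a vector $\bq$ is close to the hypergradient. For any $\bq\in\reals^{d_x}$ and $\bu\in\reals^{d_y}$,
\begin{equation}\label{eq:key}
\norm{\bq-\nabla F(\bx)}\le2\kappa\,\norm{(\bq,\bzero)-\nabla\Phi_\bu(\bz)}~.
\end{equation}
To see this, let $\be:=(\bq,\bzero)-\nabla\Phi_\bu(\bz)$, so that $(\bq-\bp,\bzero)=\be+\nabla^2g(\bz)\cdot(\bzero,\bu-\bv)$. The $y$-block of this identity gives $\mu\norm{\bu-\bv}\le\norm\be$. The $x$-block then gives $\norm{\bq-\bp}\le(1+\kappa)\norm\be$.

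\section{Algorithm for DP bilevel ERM}

Algorithm~\ref{alg:main} is the method of \citet{K}. It estimates the hypergradient by
\[
Q(\bx,\by,\bw):=\nabla_xf(\bx,\bw)+\lambda\big(\nabla_xg(\bx,\bw)-\nabla_xg(\bx,\by)\big)~,
\]
where $\by$ and $\bw$ are private approximations of $\by^*(\bx)$ and $\by^\lambda(\bx)$.

\begin{theorem}[{\citealp[Theorem 4.1]{K}}]\label{thm:main}
Let Assumption~\ref{ass} hold, and put $K_1:=\Delta_F^{1/4}\ell^{3/4}\kappa^{5/4}$ and $K_2:=\Delta_F^{1/6}\ell^{5/6}\kappa^{11/6}$. There is
\[
\alpha_0=\tO\bigg(K_1\Big(\frac{\sqrt{d_x}}{\epsilon n}\Big)^{1/2}+K_2\Big(\frac{\sqrt{d_y}}{\epsilon n}\Big)^{1/3}\bigg)
\]
with the following property. For every $\alpha\in[\alpha_0,\ell\kappa^2]$, the parameters of Algorithm~\ref{alg:main} can be chosen, with
\[
\lambda\asymp\frac{\ell\kappa^3}\alpha~,\qquad
\sigma^2\asymp\frac{\ell^2\kappa^2T\log(T/\delta)}{\epsilon^2n^2}~,\qquad
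\eta\asymp\frac1{\ell\kappa^3}~,\qquad
T\asymp\Big\lceil\frac{\Delta_F\ell\kappa^3}{\alpha^2}\Big\rceil~,
\]
so that it is $(\epsilon,\delta)$-DP and $\norm{\Gcal_{F,\eta}(\bx_\out)}\le\alpha$ with probability at least $1-\gamma$.
\end{theorem}

\begin{remark}
The original statement places four upper bounds on $\alpha$. One of them is $\alpha\le\ell\kappa^2/2$, and we do not need the others. That statement leaves the parameters of the inner solver, DP-Loc-GD, free subject to a privacy budget. Algorithm~\ref{alg:inner} is DP-Loc-GD with a single round, and we verify the same budget. Writing $g+f/\lambda$ in place of $f+\lambda g$ only rescales the inner step size and noise.
\end{remark}

\begin{algorithm}[ht]
\caption{DP Bilevel \citep{K}}\label{alg:main}
\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\State $\tby_t\gets$ Algorithm~\ref{alg:inner} on $g(\bx_t,\cdot)$
\Comment{Each call is $(\frac\epsilon{\sqrt{18T}},\frac\delta{3(T+1)})$-DP}
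\State $\tby_t^\lambda\gets$ Algorithm~\ref{alg:inner} on $g(\bx_t,\cdot)+f(\bx_t,\cdot)/\lambda$
\State $\tbg_t\gets Q(\bx_t,\tby_t,\tby_t^\lambda)+\mathcal N(\bzero,\sigma^2I_{d_x})$
\State $\bx_{t+1}\gets\Proj_\Xcal(\bx_t-\eta\tbg_t)$
\EndFor
\State \Return $\bx_\out:=\bx_t$ for an index $t<T$ minimizing $\norm{\bx_{t+1}-\bx_t}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Noisy GD on an objective $h$, with $N$ steps and noise level $\tau$}\label{alg:inner}
\begin{algorithmic}[1]
\For{$k=0,\dots,N-1$}
\State $\ba_k\gets\nabla h(\by_k)+\tau\bzeta_k$, where $\bzeta_k\sim\mathcal N(\bzero,I_{d_y})$
\State $\by_{k+1}\gets\Proj_{\mathbb B(\by_0,2\kappa)}\big(\by_k-\frac2{\mu(k+1)}\ba_k\big)$
\EndFor
\State \Return $\frac1N\sum_{k<N}\by_k$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis overview}

The proof consists of four lemmas, which are proved in Section~\ref{sec:proofs}. The first applies \eqref{eq:key} with the multiplier $\lambda(\by^\lambda(\bx)-\by^*(\bx))$, and compares the estimator directly with $\nabla F$.

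\begin{lemma}[Bias]\label{lem:bias}
Let $\lambda\ge2\kappa$. If $\norm{\by-\by^*(\bx)}\le r$ and $\norm{\bw-\by^\lambda(\bx)}\le r$, then
\[
\norm{Q(\bx,\by,\bw)-\nabla F(\bx)}\le3\ell\kappa^3/\lambda+3\lambda\ell r~.
\]
\end{lemma}

The second lemma supplies $r$. The original analysis bounds the noise martingale by the radius of the current ball, which is why the balls must shrink. Inequality \eqref{eq:mart} bounds it by the squared errors of the iterates instead, and these can be moved to the other side.

\begin{lemma}[Inner loop]\label{lem:inner}
Let $\lambda\ge2\kappa$, $\tau\ge\ell\kappa$ and $s\ge1+\log N$. Run Algorithm~\ref{alg:inner} on an inner objective $h$ with minimizer $\by_h$. With probability at least $1-2Ne^{-s}$,
\begin{equation}\label{eq:inner}
\frac1N\sum_{k<N}\norm{\by_k-\by_h}^2\le r^2~,\qquad\text{where }r:=\frac{32\tau s\sqrt{d_y}}{\mu\sqrt N}~.
\end{equation}
In that case the output is within $r$ of $\by_h$, by convexity.
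\end{lemma}

For privacy, we ignore the loop structure and view the run as one list of noisy gradients. Their sensitivities need only be small in total and with high probability, and \eqref{eq:inner} will provide exactly this.

\begin{lemma}[Privacy]\label{lem:priv}
Suppose that the output of an algorithm is a function of answers $\ba_j=q_j(S)+\sigma_j\bzeta_j$, $j=1,\dots,m$. Here the $\sigma_j>0$ are fixed, the $\bzeta_j$ are independent standard Gaussians, and the query $q_j(\cdot)$ is determined by $\ba_1,\dots,\ba_{j-1}$. Let $\iota\ge\epsilon$. If for all neighbors $S,S'$ the run on $S$ satisfies
\[
V:=\sum_j\frac{\norm{q_j(S)-q_j(S')}^2}{\sigma_j^2}\le\frac{\epsilon^2}{4\iota}
\]
with probability at least $1-p$, then the algorithm is $(\epsilon,p+e^{-\iota})$-DP.
\end{lemma}

This formulation also handles two points that the original proof does not address. The estimator is evaluated at approximate minimizers rather than exact ones, and the inner iterates may leave $\Ycal$. The last lemma is deterministic.

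\begin{lemma}[Outer loop]\label{lem:outer}
Let $\eta=1/(8\ell\kappa^3)$, and apply the update and output rules of Algorithm~\ref{alg:main} with any vectors $\tbg_t$ such that $\norm{\tbg_t-\nabla F(\bx_t)}\le\beta$ for all $t<T$. Then
\[
\norm{\Gcal_{F,\eta}(\bx_\out)}\le4\sqrt{\Delta_F\ell\kappa^3/T}+3\beta~.
\]
\end{lemma}

\section{Removing the lower-level dimension}

Inequality \eqref{eq:key} can also be applied with the multiplier of a neighboring dataset. This bounds the sensitivity of $\nabla F$, and hence that of any accurate estimate of it. As in \citet{LL}, the inner problems can then be solved without noise.

\begin{theorem}\label{thm:free}
Let Assumption~\ref{ass} hold. In Algorithm~\ref{alg:main}, take $\lambda=2\kappa n$, and replace each inner call by $\lceil8\kappa\log\lambda\rceil$ steps of noiseless gradient descent from $\by_0$ with step size $1/(2\ell)$. For $\eta=1/(8\ell\kappa^3)$ and suitable $\sigma,T$, the resulting algorithm is $(\epsilon,\delta)$-DP, and with probability at least $1-\gamma$,
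\[
\norm{\Gcal_{F,\eta}(\bx_\out)}=\tO\bigg(\kappa K_1\Big(\frac{\sqrt{d_x}}{\epsilon n}\Big)^{1/2}\bigg)~.
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:bias}}

Let $\bz:=(\bx,\by^*(\bx))$, $\bz^\lambda:=(\bx,\by^\lambda(\bx))$ and $\bq:=Q(\bx,\by^*(\bx),\by^\lambda(\bx))$. The optimality conditions of the two inner problems give
\[
(\bq,\bzero)=\nabla f(\bz^\lambda)+\lambda\big(\nabla g(\bz^\lambda)-\nabla g(\bz)\big)~.
\]
By \eqref{eq:dist}, $\bz^\lambda=\bz+(\bzero,\bu)/\lambda$ with $\norm\bu\le\kappa$. Expanding around $\bz$, the right side differs from $\nabla f(\bz)+\nabla^2g(\bz)\cdot(\bzero,\bu)=\nabla\Phi_\bu(\bz)$ by at most
\[
\ell\cdot\frac\kappa\lambda+\lambda\cdot\frac\ell2\Big(\frac\kappa\lambda\Big)^2\le\frac{3\ell\kappa^2}{2\lambda}~.
\]
So \eqref{eq:key} gives $\norm{\bq-\nabla F(\bx)}\le3\ell\kappa^3/\lambda$. Finally, $\norm{Q(\bx,\by,\bw)-\bq}\le(\ell+2\lambda\ell)r\le3\lambda\ell r$ by smoothness. \qed

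\subsection{Proof of Lemma~\ref{lem:inner}}

Let $\be_k:=\by_k-\by_h$ and $E:=\sum_{k<N}\norm{\be_k}^2$. By \eqref{eq:dist}, $\by_h\in\mathbb B(\by_0,2\kappa)$, so $\norm{\be_{k+1}}\le\norm{\be_k-\frac2{\mu(k+1)}\ba_k}$. Squaring this and using strong convexity,
\[
\frac\mu2\norm{\be_k}^2\le\inner{\nabla h(\by_k),\be_k}
\le\frac{\mu(k+1)}4\big(\norm{\be_k}^2-\norm{\be_{k+1}}^2\big)+\frac{\norm{\ba_k}^2}{\mu(k+1)}-\tau\inner{\be_k,\bzeta_k}~.
\]
Sum over $k<N$. The first terms on the right add up to at most $\mu E/4$. For the second terms, smoothness gives $\norm{\nabla h(\by_k)}\le2\ell\cdot4\kappa\le8\tau$. Hence $\norm{\ba_k}\le11\tau\sqrt{d_ys}$ for all $k$, except with probability $Ne^{-s}$. Also $\sum_{k<N}\frac1{k+1}\le s$. For the third terms, apply \eqref{eq:mart} with $\bu_k=-\tau\be_k$ and $\theta=\mu/(4\tau^2)$. With probability at least $1-(N+1)e^{-s}$ we obtain
\[
\frac\mu2E\le\frac\mu4E+\frac{121\tau^2d_ys^2}\mu+\frac\mu8E+\frac{4\tau^2s}\mu~.
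\]
Therefore $E\le1000\,\tau^2d_ys^2/\mu^2\le Nr^2$. \qed

\subsection{Proof of Lemma~\ref{lem:priv}}

Let $P,P'$ be the laws of $(\ba_1,\dots,\ba_m)$ under $S,S'$, and let $\bu_j:=(q_j(S)-q_j(S'))/\sigma_j$. Both densities are products of Gaussian densities, so along the run on $S$,
\[
\log\frac{dP}{dP'}=\sum_j\frac{\norm{\bzeta_j+\bu_j}^2-\norm{\bzeta_j}^2}2=\sum_j\inner{\bu_j,\bzeta_j}+\frac V2~.
\]
Apply \eqref{eq:mart} with $s=\iota$ and $\theta=2\iota/\epsilon$. Outside a set of $P$-probability at most $p+e^{-\iota}$, the log-ratio is at most $(\frac\iota\epsilon+\frac12)V+\frac\epsilon2\le\epsilon$. Hence $P(E)\le e^\epsilon P'(E)+p+e^{-\iota}$ for every event $E$. \qed

\subsection{Proof of Lemma~\ref{lem:outer}}

Let $\brho_t:=(\bx_t-\bx_{t+1})/\eta$. The optimality condition of the projection, tested at $\bx_t\in\Xcal$, gives $\inner{\tbg_t,\brho_t}\ge\norm{\brho_t}^2$. By \eqref{eq:descent},
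\[
\frac{F(\bx_{t+1})-F(\bx_t)}\eta\le-\inner{\nabla F(\bx_t),\brho_t}+\frac{\norm{\brho_t}^2}4
\le-\frac34\norm{\brho_t}^2+\beta\norm{\brho_t}\le-\frac12\norm{\brho_t}^2+\beta^2~.
\]
Summing gives $\min_t\norm{\brho_t}^2\le16\Delta_F\ell\kappa^3/T+2\beta^2$, and the output index attains this minimum. Projections are non-expansive, so $\norm{\Gcal_{F,\eta}(\bx_t)}\le\norm{\brho_t}+\beta$. The claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

With $\iota:=\log(12T/\delta)\ge\epsilon$, set
\begin{equation}\label{eq:params}
\lambda=\frac{36\ell\kappa^3}\alpha~,\qquad
\eta=\frac1{8\ell\kappa^3}~,\qquad
T=\Big\lceil\frac{64\Delta_F\ell\kappa^3}{\alpha^2}\Big\rceil~,\qquad
\sigma=\frac{60\ell\kappa\sqrt{T\iota}}{\epsilon n}~.
\end{equation}
For the inner solver take $N=\lceil(\ell\kappa^2/\sigma)^2\rceil$ and $\tau=\sigma\sqrt N/\kappa$. Then $\lambda\ge2\kappa$ and $\tau\ge\ell\kappa$. With $s:=\log\frac{24TN}{\gamma\delta}$, the radius in Lemma~\ref{lem:inner} is $r=32\sigma s\sqrt{d_y}/\ell$. Conditionally on the past, each inner call violates \eqref{eq:inner} with probability at most $\gamma\delta/(12T)$. So the event $\Ecal$ that all $2T$ calls satisfy \eqref{eq:inner} has probability at least $1-\gamma\delta/6$.

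Assume until the last paragraph that $\alpha\le2\ell\kappa$ and $T\ge2$. We prove accuracy and privacy under the condition
\begin{equation}\label{eq:cond}
3\lambda\ell r+3\sigma\sqrt{d_xs}\le\alpha/12~,
\end{equation}
and then check that it holds for $\alpha\ge\alpha_0$.

\paragraph{Accuracy.}
With probability at least $1-\gamma$, the event $\Ecal$ holds and all $T$ outer noise vectors have norm at most $3\sigma\sqrt{d_xs}$. Lemma~\ref{lem:bias} and \eqref{eq:cond} then give $\norm{\tbg_t-\nabla F(\bx_t)}\le\alpha/6$ for all $t$. By Lemma~\ref{lem:outer}, $\norm{\Gcal_{F,\eta}(\bx_\out)}\le\alpha/2+\alpha/2$.

\paragraph{Privacy.}
We bound $V$ on $\Ecal$. Every query is an average over the dataset. If its summand has norm at most $B$ for every $\xi\in\Xi$, then replacing one sample changes it by at most $2B/n$. Note that \eqref{eq:cond} and $\alpha\le2\ell\kappa$ give $r\le\kappa/\lambda\le1/2$. Put
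\[
\omega:=\Big(\frac{\ell\kappa}{n\sigma}\Big)^2=\frac{\epsilon^2}{3600\,T\iota}~.
\]
The summands of an outer query have norm at most
\[
\ell+\lambda\ell\norm{\tby_t^\lambda-\tby_t}\le\ell+\lambda\ell(\kappa/\lambda+2r)\le4\ell\kappa~,
\]
so this query contributes at most $64\omega$ to $V$. Since $\by^*(\bx_t)\in\Ycal$, the summands of an inner query $\nabla h(\by_k)$ have norm at most
\[
\ell/\lambda+\ell+\ell\norm{\by_k-\by^*(\bx_t)}\le\ell\,(2+\norm{\by_k-\by_h})~.
\]
By \eqref{eq:inner}, a whole inner call therefore contributes at most $4\ell^2N(2+r)^2/(n\tau)^2\le36\omega$. In total $V\le136\,T\omega\le\epsilon^2/(4\iota)$, and Lemma~\ref{lem:priv} shows that the algorithm is $(\epsilon,\delta)$-DP. The same lemma applied to a single inner call gives the budget stated in Algorithm~\ref{alg:main}, because $36\omega\le\frac{\epsilon^2}{18T}\cdot\frac1{4\iota}$ and $\frac{2\delta}{12T}\le\frac\delta{3(T+1)}$.

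\paragraph{The threshold.}
Let $A:=K_1(\sqrt{d_x}/\epsilon n)^{1/2}+K_2(\sqrt{d_y}/\epsilon n)^{1/3}$. Since $T\le128\Delta_F\ell\kappa^3/\alpha^2$,
\begin{equation}\label{eq:sigma}
\sigma\lesssim\frac{\sqrt\iota\,K_1^2}{\alpha\epsilon n}~,\qquad
\lambda\sigma\lesssim\frac{\sqrt\iota\,K_2^3}{\alpha^2\epsilon n}~.
\end{equation}
So the left side of \eqref{eq:cond} is $\Ocal\big(\alpha s^{3/2}[(A/\alpha)^2+(A/\alpha)^3]\big)$. For $A\le\alpha\le2\ell\kappa$ we have $T\le512(\epsilon n)^2$ and $TN\le T+(\kappa\epsilon n)^2$, and hence $s\lesssim\log(2+\frac{\kappa\epsilon n}{\gamma\delta})$. Thus \eqref{eq:cond} holds whenever
\[
\alpha\ge\alpha_0:=CA\log\Big(2+\frac{\kappa\epsilon n}{\gamma\delta}\Big)~,
\]
where $C$ is a large absolute constant.

\paragraph{Degenerate cases.}
If $\alpha>2\ell\kappa$, every output is accurate, since $\norm{\Gcal_{F,\eta}}\le\norm{\nabla F}\le2\ell\kappa$ on $\Xcal$. If $T=1$, the output is $\bx_0$ whatever $\tbg_0$ is, and Lemma~\ref{lem:outer} with $\beta=0$ shows that it is accurate. In both cases take $N=1$ instead. The inner calls then return $\by_0$ and need no access to the data. The outer summands have norm at most $\ell$, so $V\le4T\omega$ always, and Lemma~\ref{lem:priv} applies. \qed

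\subsection{Proof of Theorem~\ref{thm:free}}

Each gradient step shrinks the distance to the inner minimizer by a factor of $1-\frac1{4\kappa}$, so both inner errors are at most $2\kappa/\lambda^2=1/(\lambda n)$. By Lemma~\ref{lem:bias}, the resulting value of $Q$, which is a deterministic function of $\bx$ and $S$, lies within $5\ell\kappa^3/n$ of $\nabla F(\bx)$.

Fix $\bx$, use the notation of Section~\ref{sec:warm}, and let primes now refer to a neighboring dataset. Since $\nabla_yg'(\bz')=\bzero$, we have $\norm{\nabla_yg(\bz')}\le2\ell/n$, and \eqref{eq:sc} gives $\norm{\bz'-\bz}\le2\kappa/n$. Moreover $\norm{\nabla f'-\nabla f}\le2\ell/n$ and $\norm{\nabla^2g'-\nabla^2g}\le2\ell/n$. Applying \eqref{eq:key} with $\bq=\nabla F'(\bx)$ and $\bu=\bv'$,
\[
\norm{\nabla F'(\bx)-\nabla F(\bx)}\le2\kappa\norm{\nabla\Phi'_{\bv'}(\bz')-\nabla\Phi_{\bv'}(\bz)}
\le2\kappa\Big(\frac{4\ell\kappa}n+2\ell\kappa\cdot\frac{2\kappa}n\Big)\le\frac{16\ell\kappa^3}n~.
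\]
Each outer query therefore has sensitivity at most $26\ell\kappa^3/n$.

For a target $\alpha$, take $T$ as in \eqref{eq:params}, and multiply the noise level given there by $\kappa^2$. Then $V\le26^2\,T\omega\le\epsilon^2/(4\iota)$ always, so Lemma~\ref{lem:priv} gives privacy. If $T=1$, the output is accurate as before. Otherwise, by the first bound in \eqref{eq:sigma} and $\epsilon\le\iota$, with probability at least $1-\gamma$ all gradient errors are $\tO(\kappa^2K_1^2\sqrt{d_x}/(\alpha\epsilon n))$. This is at most $\alpha/6$ for an $\alpha$ of the claimed order, and Lemma~\ref{lem:outer} completes the proof. \qed

\section{Discussion}

In the proof above, the bilevel structure enters only through the distance bounds \eqref{eq:dist} and the function $\Phi_\bu$. The rest concerns gradient descent with Gaussian noise, and one event controls both accuracy and privacy. We have treated the full-batch empirical theorem of \citet{K}, and have not revisited its mini-batch and population extensions.

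Theorems~\ref{thm:main} and~\ref{thm:free} are incomparable. The second has the better dependence on $n$ and $d_y$, while the first saves a factor of $\kappa$ in the $d_x$ term. We do not know whether one algorithm can have both advantages.

\end{document}
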